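# Distributed Finite-Time Nash Equilibrium Seeking for Regular or Subanalytic Games without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact finite-time Nash equilibrium seeking when all continuous states of the players have bounded rates and the game need not be monotone. Each cost is convex in its player's action and has a locally Lipschitz partial gradient. The game satisfies a boundary condition, which is automatic for compact action sets and for unconstrained strongly monotone games. The communication digraph may switch but is always strongly connected. We first design a hybrid distributed algorithm and prove finite-time convergence when the equilibria are regular. We then prove that the same algorithm converges in finite time in every such game with subanalytic data, even if the equilibria are degenerate or not isolated. This covers polynomial and real-analytic costs and the mixed extension of every finite game. Finally, with four or more players, we show that no deterministic rate-bounded method using local gradient information achieves this in all smooth games with a unique equilibrium.

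**AMS subject classifications:** 91A10, 91A43, 93C10, 65H20

**Key words:** Nash equilibrium, non-monotone game, distributed algorithm, finite-time convergence, subanalytic set.

## 1 Introduction

In a non-cooperative game, every player minimizes a cost that also depends on the decisions of the others. A Nash equilibrium is a profile from which no player gains by deviating alone. Over a network, the players must find such a profile from their own costs and their neighbors' messages.

Fang, Lü and Wen [1] combined a sign-based estimator with saturated gradient play. Their Theorem 4.1 gives exact convergence in finite time, with bounded rates, for unconstrained, twice continuously differentiable, strongly monotone games on a fixed connected undirected graph. Later work has mainly improved the settling time. Fixed-time dynamics are given in [2] for classes of potential and strongly monotone games. Prescribed-time algorithms with time-varying gains appear in [3] and, for strongly monotone games with shared constraints, in [4].

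Less is known without monotonicity. The centralized fixed-time flows of [5] need an error bound together with a Jacobian condition, or a relaxed form of strong monotonicity. The centralized second-order method of [6] follows a path under nondegeneracy assumptions, and [7] bounds the length of a homotopy path after a random perturbation. For finite games, [8] constructs globally convergent discrete-time updates with the help of a finite-length argument. We know of no distributed rate-bounded algorithm that has been shown to reach degenerate equilibria of general non-monotone games in finite time.

Motivated by this gap, we keep a sign-based estimator and replace gradient play by complementary pivoting. At bounded speed, reaching an equilibrium in finite time requires a path of finite length, so the main task is to bound that length. Under the standing assumptions of Section 2, the analysis has three stages.

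1. The estimates are exact on switching strongly connected digraphs. The actions reach an equilibrium in finite time whenever the equilibria are regular (Theorem 3.3). This already includes all games covered by [1, Theorem 4.1].
2. The same algorithm converges in finite time for all subanalytic data, with no regularity, uniqueness or genericity assumption (Theorem 4.1). This is the main result.
3. For four or more players, subanalyticity cannot be replaced by $C^\infty$ smoothness, whichever deterministic local rate-bounded method is used (Theorem 4.2).

Pivoting on a refining triangulation is due to Eaves and Saigal [9, 10]. Its behavior near a nonsingular zero was studied in [11], and stage 1 is in that spirit. Sign-based tracking comes from [1, 12], and perturbation by a hierarchy of infinitesimals is standard in real algebraic geometry [13]. The new ingredient is to let such a hierarchy vanish more slowly than every power of the mesh, which yields a finite-length estimate at degenerate equilibria. Stage 3 adapts the hidden-path and separator arguments of [14, 15].

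Section 2 gives the notation and the problem. Section 3 presents the algorithm and treats regular games. Section 4 treats degenerate games. Section 5 contains examples, and Section 6 concludes.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory and basic notations

We write $\|\cdot\|$ for the Euclidean norm and the induced norms. Let $\operatorname{Sgn}(v)=v/\|v\|$ for $v\ne0$, and let $\operatorname{Sgn}(0)$ be the closed unit ball. The function $\operatorname{sign}$ acts componentwise, with $\operatorname{sign}(0)=[-1,1]$. Equations containing these maps are differential inclusions, with absolutely continuous solutions.

A digraph on $\{1,\dots,N\}$ has weights $a_{ij}>0$ if $i$ receives from $j\ne i$, and $a_{ij}=0$ otherwise. Let $L_j$ be its Laplacian with row and column $j$ deleted. If the digraph is strongly connected, $L_j$ is a nonsingular M-matrix: its off-diagonal entries are nonpositive and $L_j^{-1}$ is entrywise nonnegative.

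*Subanalytic* will always mean globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. A map is subanalytic if its graph is. We use the following facts [16, 17].

- **(S1)** Semialgebraic sets and restrictions of real-analytic functions to closed balls are subanalytic. So is every set defined from subanalytic sets by a first-order formula.
- **(S2)** A subanalytic set has finitely many connected components, each subanalytic. The number of components of the fibers of a subanalytic set is bounded.
- **(S3)** A subanalytic map on an open set is $C^2$ outside a relatively closed subanalytic null set.
- **(S4)** As $t\downarrow0$, a subanalytic function of one variable is either eventually zero or asymptotic to $ct^q$, with $c\neq0$ and $q$ rational.

### 2.2 Problem formulation

Player $i\in\mathcal N=\{1,\dots,N\}$ chooses $x_i\in X_i\subseteq\mathbb R^{n_i}$ and has cost $f_i:\mathbb R^n\to\mathbb R$, where $n=\sum_i n_i$. Put $X=\prod_iX_i$ and $\Gamma_i=\partial f_i/\partial x_i$, and let $\Gamma$ stack the $\Gamma_i$.

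**Definition 2.1.** A profile $x^*\in X$ is a Nash equilibrium if $f_i(x^*)\le f_i(x_i,x^*_{-i})$ for all $i\in\mathcal N$ and $x_i\in X_i$.

**Assumption 2.1.** Each $X_i$ is nonempty, closed and convex. On $X$, the cost $f_i$ is convex in $x_i$. The map $\Gamma$ is locally Lipschitz on $\mathbb R^n$.

Let $P_i$ be the projection onto $X_i$. Define the residual $\Phi:\mathbb R^n\to\mathbb R^n$ by its blocks
$$\Phi_i(x)=x_i-P_i\big(x_i-\Gamma_i(x)\big).\tag{2.1}$$
It is locally Lipschitz, and its zeros are exactly the Nash equilibria [18]. Player $i$ can evaluate $\Phi_i$ from its own data. If $X=\mathbb R^n$, then $\Phi=\Gamma$.

**Assumption 2.2.** The communication digraph is piecewise constant, switches finitely often in bounded time intervals, and is strongly connected at every time.

**Assumption 2.3.** There is $\rho>0$ such that $\Phi(x)+tx\ne0$ whenever $\|x\|=\rho$ and $t\ge0$.

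**Remark 2.1.** Assumption 2.3 is the Leray–Schauder condition for existence of an equilibrium. It holds if $x^T\Phi(x)>0$ for all large $\|x\|$. This is the case when $X$ is compact, and when $X=\mathbb R^n$ and $\Gamma$ is strongly monotone. The players need not know $\rho$.

The goal is a distributed algorithm with bounded rates under which $x(t)$ equals a fixed Nash equilibrium for all sufficiently large $t$.

## 3 Distributed finite-time Nash equilibrium seeking for regular non-cooperative games

In this section we construct the algorithm and apply it to the following class of games.

**Assumption 3.1.** Every equilibrium has a neighborhood that $\Phi$ maps homeomorphically onto a neighborhood of $0$, with Lipschitz inverse.

**Remark 3.1.** For unconstrained $C^2$ games, Assumption 3.1 holds if $H=D\Gamma$ is nonsingular at the equilibria. The hypothesis $H(x)+H(x)^T\ge2mI$ of [1], with $m>0$, therefore implies Assumptions 2.3 and 3.1.

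We first describe a pivoting procedure, of which every player keeps a copy. It consists of runs $r=1,2,\dots$.

*Triangulation.* Let $\mathcal K_k$ consist of the cubes of the grid $2^{-k}\mathbb Z^n$ and all their faces. Run $r$ divides $\mathbb R^n\times[r,\infty)$ into the cells $Q\times\{k\}$ and $Q\times[k,k+1]$, with $Q\in\mathcal K_k$ and $k\ge r$. The boundary of each cell is a union of cells of lower dimension. Triangulate the cells in order of dimension, coning the boundary of each from its center.

Every $(n+1)$-simplex $\sigma$ then lies in a box $Q\times[k,k+1]$, and we call $k$ its *level*. Its projection $\pi(\sigma)\subset\mathbb R^n$ has diameter at most $\sqrt n\,2^{-k}$. The number of simplices in a box depends only on $n$.

*Labels.* Define $w:[1,\infty)\to\mathbb R^n$ at the integers by
$$w_l(k)=\exp\big(-k^{\,l/(n+1)}\big),\qquad l=1,\dots,n,\tag{3.1}$$
and make it affine on each $[k,k+1]$. A vertex $(v,s)$ receives the label $v$ if $s=r$, and the label $\Phi(v)-w(s)$ if $s>r$. Let $\Lambda$ be the piecewise affine interpolant of the labels.

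*Pivots.* An $n$-simplex is a *door* if the convex hull of its labels contains $(\epsilon,\epsilon^2,\dots,\epsilon^n)$ for all small $\epsilon>0$. This is a finite lexicographic test. Every door contains a zero of $\Lambda$. By the door-in-door-out lemma [19, Chapter 12], an $(n+1)$-simplex has either no door or exactly two. Since $\Lambda(x,r)=x$, the bottom $\mathbb R^n\times\{r\}$ contains exactly one door, and that door contains $(0,r)$.

Run $r$ starts at the bottom door. In each *step*, it passes through the current door into the next simplex, labels the new vertex $(v,s)$, and selects the other door. If $\|v\|>r$, the run is abandoned instead and run $r+1$ begins. Every door except the first belongs to exactly two simplices. Hence a run never revisits a simplex, and it is infinite unless it is abandoned.

The distributed algorithm for player $i$ is
$$\begin{aligned}
\dot x_i&=-u_i\operatorname{Sgn}\big(x_i-P_i(z_{ii})\big),\\
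\dot z_i&=-\mu\operatorname{Sgn}(z_i-v_i),\\
\dot y_{ii}&=-\mu\operatorname{Sgn}\big(y_{ii}-\Phi_i(z_i)\big),\\
\dot y_{ij}&=-\delta_i\operatorname{sign}\Big(\sum_{q=1}^Na_{iq}(y_{ij}-y_{qj})\Big),\qquad j\ne i.
\end{aligned}\tag{3.2}$$
Here $z_i\in\mathbb R^n$ is a probe with $i$-th block $z_{ii}$. The vector $y_i\in\mathbb R^n$ has blocks $y_{ij}$ and is the only quantity transmitted. The gains and initial states satisfy
$$u_i>\mu>0,\qquad \delta_i>\mu,\qquad z_i(0)=y_i(0)=0,\qquad x_i(0)\in X_i.\tag{3.3}$$

The target $v_i$ is set as follows. When player $i$'s procedure enters a simplex of level $k$ with new vertex $(v,s)$, the player sets $v_i=v$. It waits until $(z_i,y_i)$ has been constant for a time $2^{-k}/\mu$ within this step, and then uses $y_i$ as the value of $\Phi(v)$. If the steps accumulate at a finite time $T_1$, it keeps $v_i=z_i(T_1)$ from then on. Within each step, solutions exist because the right-hand side is bounded and upper semicontinuous with closed convex values.

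**Theorem 3.1.** *Under Assumptions 2.1 and 2.2 and condition (3.3), we have $y_{ij}(t)=y_{jj}(t)$ for all $i,j,t$. All players have the same probe $z$ and take the same steps, with the correct labels.*

*Proof.* Fix $j$, a scalar component $g$ of $y_{jj}$, and an interval on which the graph is constant. Let $e_i$, $i\ne j$, be the corresponding component of $y_{ij}-y_{jj}$. Put $\xi=L_je$ and $\eta=-\dot e$. Then
$$\dot\xi=-L_j\eta,\qquad \eta_i\in\delta_i\operatorname{sign}(\xi_i)+\dot g,\qquad |\dot g|\le\mu<\delta_i.$$
Write $|\eta|$ for the vector of absolute values. We claim that, almost everywhere,
$$\tfrac{d}{dt}|\xi_i|\le-(L_j|\eta|)_i.\tag{3.4}$$
If $\xi_i\ne0$, then $\eta_i$ has the sign of $\xi_i$, and (3.4) follows from the sign pattern of $L_j$. At almost every time with $\xi_i=0$, both $\dot\xi_i$ and $\frac d{dt}|\xi_i|$ vanish. Then $(L_j\eta)_i=0$, so $(L_j|\eta|)_i\le0$, and (3.4) holds again.

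The vector $p=L_j^{-T}1_{N-1}$ is positive. By (3.4), the function $V=\sum_ip_i|\xi_i|$ satisfies $\dot V\le-\sum_i|\eta_i|\le0$. Thus $e$ stays zero if it starts at zero, and induction over the switching intervals proves the first assertion.

By induction over the steps, all players have the same target and the same probe, and they end each step together. If $z$ and $y_i$ are constant on an interval, (3.2) forces $z=v$ and $y_{jj}=\Phi_j(v)$ for every $j$. So the labels are correct. Each step does end, because $z$ reaches $v$ and then each $y_{jj}$ reaches $\Phi_j(v)$. ∎

The next theorem reduces finite-time convergence to a geometric condition.

**Theorem 3.2.** *Suppose that Assumptions 2.1–2.3 and (3.3) hold. Then:*

*(i) Some run, called the last run, is never abandoned.*

*(ii) The profile $x(t)$ stays in $X$, and its distance to the set of Nash equilibria tends to zero.*

*(iii) Let $C$ and $\nu_0$ be constants and let $\sum_k\ell_k<\infty$. Suppose that for each large $k$ there are $\nu_0$ curves in $\mathbb R^n$, each of length at most $\ell_k$, such that the projection of every level-$k$ simplex of the last run comes within $C2^{-k}$ of one of them. Then $x(t)$ reaches a Nash equilibrium in finite time and stays there.*

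*Proof.* (i) Suppose that run $r>\rho+\sqrt n$ is abandoned. Choose a zero of $\Lambda$ in each of its doors, starting with $(0,r)$, and join consecutive zeros by segments. Since $\Lambda$ is affine on simplices, this gives a path of zeros. Its projection starts at $0$ and ends outside the ball of radius $\rho$. Hence $\Lambda(x,s)=0$ at some point with $\|x\|=\rho$.

Let $\theta$ be the total barycentric weight of the bottom vertices at this point. Let $\kappa_0$ be a Lipschitz constant of $\Phi$ on the ball of radius $\rho+\sqrt n$. Then
$$\|\theta x+(1-\theta)\Phi(x)\|\le(1+\kappa_0)\sqrt n\,2^{-r}+\|w(r)\|.$$
By Assumption 2.3 and compactness, the left side has a positive lower bound over $\|x\|=\rho$ and $\theta\in[0,1]$. The right side tends to zero as $r\to\infty$. This proves (i).

(ii) Let $r$ now denote the last run. Its simplices project into the closed ball $K$ of radius $r+\sqrt n$ about $0$. Let $\kappa$ be a Lipschitz constant of $\Phi$ on $K$. The run visits a finite number $N_k$ of simplices of each level $k$, so the levels tend to infinity.

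Let $\sigma$ be a visited simplex of level $k>r$, with vertices $(v^l,s^l)$. It contains a zero $(\bar x,s)=\sum_l\theta_l(v^l,s^l)$ of $\Lambda$. Since $w$ is affine on $[k,k+1]$,
$$\sum_l\theta_l\Phi(v^l)=w(s),\qquad\text{and hence}\qquad \|\Phi(x)-w(s)\|\le\kappa\sqrt n\,2^{-k}\quad\text{for all }x\in\pi(\sigma).\tag{3.5}$$
The new vertex of one step lies in the exit door of that step, so it is also a vertex of the next simplex. Therefore, after the first step of the run, the probe stays in $\pi(\sigma)$ during the step in $\sigma$. By (3.5), $\Phi(z)\to0$ along the run. Thus the distance from $z$ to the equilibrium set tends to zero. If the steps accumulate at $T_1<\infty$, then the Lipschitz curve $z$ has a limit at $T_1$. This limit is an equilibrium, and $z$ stays there.

Whenever $x_i\notin X_i$, it moves straight toward a point of the convex set $X_i$. Its distance to $X_i$ therefore cannot increase, and $x_i$ stays in $X_i$. The quantity $\|x_i-P_i(z_{ii})\|$ decreases at rate at least $u_i-\mu$ while it is positive. So $x_i=P_i(z_{ii})$ for all $i$ once
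$$t\ge T_0=\max_i\frac{\|x_i(0)-P_i(0)\|}{u_i-\mu}.$$
Projection onto $X$ is nonexpansive and fixes the equilibria, so (ii) follows.

(iii) Consider a step of level $k$ in the last run, other than the first. The probe travels a distance $d\le\sqrt n\,2^{-k}$ in time $d/\mu$. On its arrival, each $y_{jj}$ is within $(\kappa+1)d$ of its target. The step therefore lasts at most $((\kappa+2)d+2^{-k})/\mu$. If the first step ends at time $T'$, all steps are completed by the time
$$T_1\le T'+\frac{(\kappa+2)\sqrt n+1}{\mu}\sum_{k\ge r}2^{-k}N_k.\tag{3.6}$$
A curve of length at most $\ell_k$ is covered by $1+2^k\ell_k$ balls of radius $2^{-k}$. Each ball, enlarged by $C2^{-k}$, meets a bounded number of cubes of $\mathcal K_k$. Hence $N_k=O(1+2^k\ell_k)$, and the sum in (3.6) is finite. By the proof of (ii), $x(t)$ equals the equilibrium $z(T_1)$ for all $t\ge\max\{T_0,T_1\}$. ∎

**Theorem 3.3.** *Under Assumptions 2.1–2.3 and 3.1, algorithm (3.2)–(3.3) brings the actions to a Nash equilibrium in finite time and keeps them there.*

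*Proof.* The equilibria in $K$ are isolated, so there are finitely many. Let $\psi_1,\dots,\psi_{\nu_0}$ be the Lipschitz local inverses of $\Phi$ at these points. By compactness, there is a ball $B$ about $0$, contained in all their domains, such that every $x\in K$ with $\Phi(x)\in B$ equals $\psi_\nu(\Phi(x))$ for some $\nu$.

For large $k$, the vectors $\Phi(\bar x)$ and $w(s)$ in (3.5) belong to $B$. Hence $\|\bar x-\psi_\nu(w(s))\|=O(2^{-k})$ for some $\nu$. The curves $\psi_\nu(w([k,k+1]))$ have length $O(\|w(k+1)-w(k)\|)$. These lengths are summable, because every $w_l$ is positive and decreasing. Theorem 3.2(iii) applies. ∎

**Remark 3.2.** Condition (3.3) involves no constant of the game or of the graph, whereas the sufficient condition in [1] is $\delta_i>\sqrt N\sum_j\bar u_j$ for speed limits $\bar u_j$. The wider scope has a price. The algorithm is hybrid, its events accumulate at $T_1$, and its internal states must start at zero. The players disclose residual values, and communication and arithmetic are assumed exact. We claim neither Lyapunov stability nor a settling-time bound that is uniform over games.

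## 4 Distributed finite-time Nash equilibrium seeking for degenerate non-cooperative games

We now drop Assumption 3.1. The residual may vanish to high order, and the equilibria may form a continuum.

**Assumption 4.1.** The sets $X_i$ are subanalytic, and so is the restriction of $\Gamma$ to every closed ball.

By (S1), this holds for real-analytic costs and semialgebraic action sets. It implies that $\Phi$ is subanalytic on every closed ball.

The idea is that the perturbation $w$ eventually avoids all singular values of $\Phi$. It does so by a margin much larger than the mesh, so the interpolation error becomes negligible. To make this precise, define for each integer $M\ge2$ the *sector*
$$S_M=\{\omega\in\mathbb R^n:\ 0<\omega_1<1/M,\quad 0<\omega_{l+1}<\omega_l^M\ \text{ for }l<n\}.$$
Sectors decrease as $M$ grows. Each is homeomorphic to an open cube through $\omega\mapsto(M\omega_1,\omega_2/\omega_1^M,\dots,\omega_n/\omega_{n-1}^M)$.

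**Lemma 4.1.** *(a) Every subanalytic set $A\subseteq\mathbb R^n$ either contains a sector or is disjoint from one.*

*(b) If $b$ is a positive subanalytic function on a sector, then $b(\omega)\ge\omega_n^M$ on $S_M$ for some $M$.*

*(c) If $\psi$ is a bounded subanalytic function on a sector, there are constants $c$ and $C,\alpha>0$ such that $|\psi(\omega)-c|\le C\omega_1^\alpha$ on some sector.*

*Proof.* For $n=1$, (a) follows from (S2). We prove (a) and (b) together by induction.

Assume (a) in dimension $n$. By (S3) and (a), the function $b$ is continuous on some $S_M$, since a null set contains no sector. For small $t>0$, the set
$$C_t=\{\omega:\ \omega_1\le1/(M+1),\quad \omega_{l+1}\le\omega_l^{M+1}\text{ for }l<n,\quad \omega_l\ge t\text{ for all }l\}$$
is a nonempty compact subset of $S_M$. The minimum of $b$ on $C_t$ is a positive subanalytic function of $t$. By (S4), it is at least $t^q$ for some $q$ and all small $t$. For large $M'$, every $\omega\in S_{M'}$ belongs to $C_{\omega_n}$, so $b(\omega)\ge\omega_n^q\ge\omega_n^{M'}$. This proves (b) in dimension $n$.

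Now assume (a) and (b) in dimension $n-1$. For each $\omega'\in\mathbb R^{n-1}$, either the fiber $A_{\omega'}$ or its complement contains an interval $(0,t)$. By (a), the same alternative holds throughout a sector. After replacing $A$ by its complement if necessary, the subanalytic function
$$b(\omega')=\sup\{t\le1:(0,t)\subseteq A_{\omega'}\}$$
is positive on that sector. By (b), $b(\omega')\ge\omega_{n-1}^M$ on the $(n-1)$-dimensional sector with some index $M$. Thus $S_M\subseteq A$, which proves (a) in dimension $n$.

For $n=1$, (c) follows from (S4). For $n\ge2$, the limit $\psi_0(\omega')=\lim_{t\downarrow0}\psi(\omega',t)$ exists and is bounded and subanalytic on an $(n-1)$-dimensional sector. The subanalytic set $\{\omega:|\psi(\omega)-\psi_0(\omega')|\le\omega_1\}$ meets every sector, so by (a) it contains one. Induction applied to $\psi_0$ gives (c). ∎

**Theorem 4.1.** *Under Assumptions 2.1–2.3 and 4.1, algorithm (3.2)–(3.3) brings the actions to a Nash equilibrium in finite time and keeps them there.*

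*Proof.* Let $K$ and $\kappa$ be as in the proof of Theorem 3.2. We construct the curves required by part (iii) of that theorem.

*Step 1: inverse branches.* By (S3), there is a closed subanalytic null set $E$, with $\partial K\subseteq E\subseteq K$, such that $\Phi$ is $C^2$ on $K\setminus E$. Put
$$\Sigma=\Phi(E)\cup\Phi\big(\{x\in K\setminus E:\det D\Phi(x)=0\}\big).$$
The first set is null because $\Phi$ is Lipschitz on $K$, and the second is null by Sard's theorem. By Lemma 4.1(a), $\Sigma$ is disjoint from a sector $S$.

The set $\Omega=K\cap\Phi^{-1}(S)$ is open, and $\Phi:\Omega\to S$ is a proper local $C^2$ diffeomorphism. It is therefore a finite covering. As $S$ is simply connected, each component $\Omega_\nu$ of $\Omega$, $\nu=1,\dots,\nu_0$, is mapped diffeomorphically onto $S$. The inverses $\psi_\nu:S\to\Omega_\nu$ are bounded and subanalytic.

Apply Lemma 4.1(b) to the reciprocal of $1+\sum_\nu(\|D\psi_\nu\|+\|D^2\Phi\circ\psi_\nu\|)$, and apply Lemma 4.1(c) to the coordinates of each $\psi_\nu$. We obtain a sector $S_M\subseteq S$, points $x^\nu$ and constants $C,\alpha>0$ such that, on $S_M$,
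$$\|D\psi_\nu(\omega)\|+\|D^2\Phi(\psi_\nu(\omega))\|\le\omega_n^{-M},\qquad \|\psi_\nu(\omega)-x^\nu\|\le C\omega_1^\alpha.\tag{4.1}$$

*Step 2: the simplices follow the branches.* Let
$$W_k=\prod_{l=1}^n\big[w_l(k)/2,\ 2w_l(k)\big],\qquad \beta_k=(w_n(k)/2)^{-M}.$$
By (3.1), as $k\to\infty$,
$$w(k)\to0,\qquad\frac{w_{l+1}(k)}{w_l(k)^M}\to0,\qquad\frac{w_l(k+1)}{w_l(k)}\to1,\qquad 2^{-k}\beta_k^2\to0.$$
So for large $k$, the box $W_k$ lies in $S_M$ and contains the closed $\kappa\sqrt n\,2^{-k}$-neighborhood of $w([k,k+1])$.

Let $\sigma$ be a simplex of the last run with such a level $k$, and take $(\bar x,s)$ from (3.5). Then $\Phi(\pi(\sigma))\subseteq W_k$. The convex set $\pi(\sigma)$ therefore lies in a single $\Omega_\nu$, and $\|D^2\Phi\|\le\beta_k$ on it by (4.1). Expand each $\Phi(v^l)$ about $\bar x=\sum_l\theta_lv^l$. The linear terms cancel, and the first identity in (3.5) gives
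$$\|\Phi(\bar x)-w(s)\|\le n\beta_k4^{-k}.$$
Since $W_k$ is convex and $\|D\psi_\nu\|\le\beta_k$ on it, we get, for large $k$,
$$\|\bar x-\psi_\nu(w(s))\|\le n\beta_k^24^{-k}\le2^{-k}.\tag{4.2}$$

*Step 3: the branches have summable lengths.* Consider the functions $t\mapsto\psi_\nu((1-t)\omega+t\tilde\omega)$ on $[0,1]$, for all segments $[\omega,\tilde\omega]\subset S$. They form a subanalytic family. By (S2), the set on which a given coordinate has positive derivative has a uniformly bounded number of components. The same holds for negative derivative. Hence the length of each of these curves is at most a fixed multiple of its diameter.

By (4.1), the curve $\psi_\nu(w([k,k+1]))$ has diameter at most $2Cw_1(k)^\alpha$. Its length is therefore at most
$$\ell_k=C'\exp\big(-\alpha k^{1/(n+1)}\big),$$
with $C'$ independent of $k$. This sequence is summable. Together with (4.2), it verifies the hypothesis of Theorem 3.2(iii). ∎

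**Remark 4.1.** Any deadline $T$ can be met in Theorems 3.3 and 4.1 by running the algorithm on the clock $\tau=tT/(T-t)$. The equilibrium is reached at a finite value of $\tau$, hence strictly before $T$. The rates then remain bounded, although the bound depends on the game.

Finally, we show that smoothness alone is not enough. Let $\mathcal C_N$ be the class of unconstrained $C^\infty$ games with $N$ scalar actions in which each $f_i$ is strongly convex in $x_i$, the equilibrium is unique, and $x^T\Gamma(x)>0$ for large $\|x\|$. These games satisfy Assumptions 2.1 and 2.3.

**Definition 4.1.** A *local rate-bounded method* assigns to the map $\Gamma$ of each game in $\mathcal C_N$ a list of $J$ curves $[0,\infty)\to\mathbb R^N$, one of which is the action profile. Their number, their starting points and a bound $\bar\mu$ on their speeds do not depend on the game. If $\tilde\Gamma=\Gamma$ on a neighborhood of the points visited by the curves of $\Gamma$ during $[0,t]$, then the curves of $\tilde\Gamma$ and $\Gamma$ agree on $[0,t]$.

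Such a method may be centralized, have unlimited memory, and use all derivatives of $\Gamma$ along its curves. Algorithm (3.2) is an example, with curves $x$ and $z$.

**Theorem 4.2.** *Let $N\ge4$. For every local rate-bounded method, there is a game in $\mathcal C_N$ in which the action profile never equals the Nash equilibrium.*

*Proof.* Put $d=N-1\ge3$. Let $\Theta\in\mathbb R^{N\times d}$ have orthonormal columns orthogonal to $1_N$. Consider smooth maps $G:\mathbb R^d\to\mathbb R^d$ that have exactly one zero $c$, satisfy $\|DG\|\le1/(2N)$, and equal a positive multiple of the identity outside a ball. Define
$$\Gamma(x)=\tfrac1N1_N1_N^Tx+\Theta G(\Theta^Tx),\qquad f_i(x)=\int_0^{x_i}\Gamma_i(t,x_{-i})\,dt.\tag{4.3}$$
Then $\partial\Gamma_i/\partial x_i\ge1/(2N)$, and the game belongs to $\mathcal C_N$ with equilibrium $\Theta c$. By the *curves of $G$* we mean the images under $\Theta^T$ of the method's curves for this game.

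*Step 1: fields with a hidden zero.* Fix a cube centered at $0$ inside the ball of radius $1/4$ in $\mathbb R^d$. Divide it into $m^d$ closed cells of side $a$. A *chain* is a sequence of distinct cells in which consecutive cells share a face. It starts by entering a fixed corner cell through a fixed outer face. For every chain $\Pi$, there is a smooth map $F_\Pi:\mathbb R^d\to\mathbb R^d$ with these properties:

- $F_\Pi(\xi)=\xi$ for $\|\xi\|\ge1/2$.
- Its only zero is the center $c_\Pi$ of the last cell, and $F_\Pi(\xi)=\xi-c_\Pi$ within distance $a/4$ of $c_\Pi$.
- Outside the cube it is independent of $\Pi$. On each cell it depends only on the faces, if any, through which $\Pi$ enters and leaves that cell.

To construct it, fix a smooth degree-one map from $\mathbb R^{d-1}$ to the unit sphere of $\mathbb R^d$ that equals a constant $e$ outside a small disc. On a thin neighborhood of all faces, set $F_\Pi=e$, except near the centers of the faces crossed by $\Pi$. There, insert the fixed map or its mirror image, constant in the normal direction. Choose the one that contributes $+1$ to the degree on the boundary of the cell being entered. It contributes $-1$ for the cell being left.

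The degree is then $1$ on the boundaries of the last cell and of the whole cube, and $0$ on the boundaries of all other cells. By Hopf's theorem, self-maps of a sphere with equal degree are homotopic [20]. So the field extends smoothly with the first two properties. Fixing one extension outside the cube, and one for each cell and each pattern of faces, gives the third.

*Step 2: an adversary.* Suppose that cells are *queried* one at a time. Maintain a component $U$ of the unqueried cells, under face adjacency, and a chain that meets $U$ only in its last cell. Initially $U$ contains all cells and the chain is the corner cell. When a cell of $U$ is queried, remove it and replace $U$ by a largest remaining component. Then extend the chain by a shortest path, within the old $U$, to the new $U$.

Call any continuation of the current chain inside $U$ *admissible*, including the trivial one. The set of admissible chains only shrinks. All admissible chains give the same field outside the cells of $U$.

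We claim that, for $m\ge2$, fewer than $m^{d-1}/(32d^2)$ queries leave $|U|>m^d/2$. One query leaves at least $(|U|-1)/(2d)$ cells. So when $|U|\le m^d/2$ first occurs, we have $|U|\ge m^d/(8d)$. Join every cell of $U$ to every cell outside $U$ by changing the coordinates in order. There are at least $m^{2d}/(16d)$ such paths, and each face is crossed by at most $m^{d+1}$ of them. Hence at least $m^{d-1}/(32d^2)$ cells outside $U$ are adjacent to $U$. All of them have been queried, which proves the claim.

*Step 3: nesting.* Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes for $\|\xi\|\le1/2$ and equals $1$ for $\|\xi\|\ge3/4$. Put $\gamma=1/(6N)$ and $A_k=1+\|(1-\chi)\xi\|_{C^{k+1}}$. Here $\|\cdot\|_{C^k}$ is the largest supremum norm of the derivatives of orders $0,\dots,k$.

We construct maps $G_k$ and nested closed balls $B_k$, with centers $c_k$ and radii $r_k\le1$, such that $c_k$ is the only zero of $G_k$ and
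$$G_k(y)=\lambda_k(y-c_k)\ \text{ on }B_k,\qquad 0<\lambda_kA_kr_k^{-k}\le\gamma2^{-k}.\tag{4.4}$$
Start with $c_0=0$, $r_0=1$ and $G_0(y)=\gamma y/A_0$. Given $G_k$, define $G^\Pi=G_k$ outside $B_k$, and
$$G^\Pi(c_k+r_k\xi)=\lambda_kr_k\big[\chi(\xi)+\epsilon(1-\chi(\xi))\big]F_\Pi(\xi),\qquad\|\xi\|\le1.$$
The grid size $m$ is fixed below. Given $m$, put $r_{k+1}=ar_k/4$ and $\lambda_{k+1}=\epsilon\lambda_k$. Choose $\epsilon>0$ so small that the inequality in (4.4) holds for $k+1$ and that $\epsilon\|(1-\chi)F_\Pi\|_{C^{k+1}}\le1$ for all of the finitely many chains. On $B_k$ we have $G^\Pi-G_k=\lambda_kr_k(1-\chi)(\epsilon F_\Pi-\xi)$, so
$$\|G^\Pi-G_k\|_{C^{k+1}}\le\gamma2^{-k}.\tag{4.5}$$
Summing over the stages gives $\|DG^\Pi\|\le3\gamma=1/(2N)$. Thus every $G^\Pi$ defines a game in $\mathcal C_N$.

Place the grid in $B_k$ by $\xi\mapsto c_k+r_k\xi$. Divide $[0,k+1]$ into $O(m)$ intervals of length at most $ar_k/(2\bar\mu)$. At the start of each interval, query all cells within distance $ar_k$ of the current points of the $J$ curves. These are at most $4^dJ$ cells. The curves cannot meet a cell of $U$ during that interval. By induction and Definition 4.1, they are the same for all admissible chains up to the end of the interval, so the procedure is well defined.

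The total number of queries is $O(m)$, with a constant independent of $m$ and $\epsilon$. Since $d\ge3$, we can fix $m$ so that this is less than $m^{d-1}/(32d^2)$. By Step 2, $U$ never becomes empty. For the final chain $\Pi$, set $G_{k+1}=G^\Pi$ and $c_{k+1}=c_k+r_kc_\Pi$. Then (4.4) holds for $k+1$, and the curves of $G_{k+1}$ avoid $B_{k+1}$ during $[0,k+1]$.

By (4.5), the maps $G_k$ converge with all derivatives to a smooth map $G$ with $\|DG\|\le1/(2N)$. It equals $G_k$ outside $B_k$, and its only zero is the common point $c$ of the balls. By Definition 4.1, for each $k\ge1$ the curves of $G$ agree with those of $G_k$ on $[0,k]$. Hence they never meet $c$. ∎

## 5 Illustrative examples

In the first two examples there are three unconstrained scalar players. Indices are taken modulo $3$, the vector $c\in\mathbb R^3$ is arbitrary, and $\xi=x-c$.

**Example 5.1.** Let $f_i=\xi_i^2/2+3x_i\xi_{i+1}$, so that $\Gamma_i=\xi_i+3\xi_{i+1}$. The matrix $H$ is normal, with eigenvalues $4$ and $(-1\pm3\sqrt{-3})/2$. The game is not monotone. The matrices $(H+tI)^{-1}$ are uniformly bounded for $t\ge0$, so Assumptions 2.3 and 3.1 hold. By Theorem 3.3, algorithm (3.2) reaches the unique equilibrium $c$ in finite time.

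In contrast, algorithm (4.2) of [1], with both speed thresholds equal to $1$ and exact estimates, is $\dot x_i=-\operatorname{sign}(\Gamma_i)$. It has a periodic orbit. At intervals of $1/2$, the vector $\Gamma$ passes through
$$(0,-1,2),\ (1,-2,0),\ (2,0,-1),\ (0,1,-2),\ (-1,2,0),\ (-2,0,1),\ (0,-1,2).$$

**Example 5.2.** Let $f_i=\xi_i^4/4+3x_i\xi_{i+1}^3$, so that $\Gamma_i=\xi_i^3+3\xi_{i+1}^3$. The unique equilibrium is $c$. Here $H(c)=0$, and no linear error bound holds.

To check Assumption 2.3, suppose that $\Gamma(x)+tx=0$ with $t\ge0$. If $|x_i|>|c_i|$, then $\xi_{i+1}$ has the opposite sign to $\xi_i$, and $|\xi_{i+1}|\ge3^{-1/3}|\xi_i|$. For large $\|x\|$, applying this three times from the largest coordinate gives a contradiction. Theorem 4.1 therefore yields finite-time convergence.

**Example 5.3.** In the mixed extension of a finite game, the action sets are simplices and the costs are multilinear. Assumptions 2.1, 2.3 and 4.1 hold. Under Assumption 2.2, the players reach an exact mixed equilibrium in finite time in every finite game, including degenerate ones. This does not conflict with the impossibility theorem of [21], which concerns continuous dynamics on the strategy space alone.

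## 6 Conclusion

We have given one rate-bounded distributed algorithm that reaches a Nash equilibrium in finite time over switching strongly connected digraphs. Under convexity, local Lipschitz continuity and a boundary condition, it succeeds in all regular games and all subanalytic games, without monotonicity. With four or more players, no local rate-bounded method succeeds in all smooth games. Natural next questions are the effect of noise and delays, and the extension to shared constraints.
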